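# Tight limits on delivering two-stage optimized adaptive streaming over information centric networking

Claude

*Autonomous unpublished manuscript*

**Keywords:** Information centric networking (ICN); Dynamic adaptive streaming (DAS); Multi-rate multicast; Lower bounds

## Abstract

Adaptive streaming over ICN can be optimized in two stages. The first charges each link only the largest rate among the clients of a flow, and the second lets every client turn its rate into video bitrates. In this paper, we determine how much of the resulting plan can be delivered. We consider stored video with $\rho$ equal layers, logarithmic utility, time-varying capacities, and clients that have unlimited buffers and may pause. With unlimited router caches, the worst-case loss in a client's geometric mean bitrate is asymptotic to $\frac12\ln\rho$ as $\rho\to\infty$. It falls to $\frac1e\ln\ln\rho$ if the clients of each flow play in step. Without router caches, and with the base layer preloaded, both losses are multiplied by $\ln\rho$. The four lower bounds hold against arbitrary coding with full knowledge of the future. They are matched, including the leading constants, by online algorithms.

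## 1. Introduction

ICN routers aggregate identical requests and cache the answers. With layered video, one transmission can therefore serve clients that watch at different qualities. Wang et al. (2020) exploit this in a design with two stages:

1) In each slot, a flow control problem **P1** assigns rates to clients. The load of a flow on a link is the *maximum* rate of its clients on that link.
2) Each client solves an adaptation problem **P2**, choosing bitrates that its own rate and buffer can sustain.

Their algorithm DAOA is assessed against the optima of these two problems. However, the maximum in the first stage presumes that slower clients want a subset of the data sent to the fastest one. The second stage does not preserve this property, since clients with equal rates may need different segments. This raises a question that faster optimization cannot settle: how close can *any* delivery scheme come to the two-stage optimum?

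Table 1 gives the answer in the model of Section 4. Throughout, $\rho$ is the ratio of the highest to the lowest bitrate and $\Lambda=\ln\rho$.

**Table 1.** Worst-case ratio of planned to deliverable geometric mean bitrate, up to a factor $1+o(1)$ as $\rho\to\infty$.

| | Synchronous playback | Arbitrary playback times |
|---|---|---|
| Unlimited caches | $\frac1e\ln\Lambda$ | $\frac12\Lambda$ |
| No caches, base layer preloaded | $\frac1e\Lambda\ln\Lambda$ | $\frac12\Lambda^2$ |

The contributions are as follows:

(1) We prove the four lower bounds with one flow, one shared link and optimal first-stage rates. With caches they also hold for the average utility of the clients.

(2) We give matching online algorithms for any network in which each flow uses a tree. With caches and arbitrary playback times, all clients simply request the video in one fixed order, derived from the Gaussian distribution.

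(3) We show that a loss of $(\frac1e-o(1))\Lambda$ persists with caches even if nobody pauses and every planned bitrate equals the client's current rate.

Section 2 reviews related work and Section 3 gives an example. Section 4 formulates the problem. Sections 5 and 6 present the algorithms and the main results, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Related work

### 2.1. Multi-rate multicast and broadcast

Kar et al. (2001) studied utility maximization under sum-of-maxima constraints, which are exact when receivers subscribe to nested parts of one stream. Wang et al. (2020) combined these constraints with buffer-based adaptation. Zhang et al. (2026) optimize request aggregation and per-hop quality adaptation through an integer program. We know of no earlier bound on the gap between such a two-stage plan and what can be delivered.

Priority encoding transmission (Albanese et al., 1996) lets a receiver decode a prefix of a message that depends only on how many packets it has received. Our algorithms without caches use this technique. Lemma 2 adapts its converse, which also underlies multilevel diversity coding (Yeung and Zhang, 1999). That theory takes the priorities as given and has no playback deadlines.

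Harmonic broadcasting (Juhn and Tseng, 1997) spends bandwidth on a segment in inverse proportion to its deadline, an idea we borrow in Section 5.2. Its lower bounds (Engebretsen and Sudan, 2006; Evans and Kirkpatrick, 2006) concern a single quality and no router caches. Shi et al. (2006) optimize periodic broadcast for a given population of heterogeneous clients. The loss studied here survives unlimited caching.

### 2.2. Representation adaptation

Saparilla and Ross (2000) studied how to divide a random bandwidth between two layers. Rejaie et al. (2000) prefetched layers into proxies, and Andelin et al. (2012) used diagonal orders to balance prefetching against upgrading. Elgabli et al. (2018) compute an optimal layer schedule for one client whose bandwidth is known. In our problem, the same traffic must serve many bandwidth traces and playback positions at once.

Two further ideas enter the proofs. The convex minorant argument in Appendix B is standard in video smoothing (Salehi et al., 1998). The passage to Gaussian coordinates followed by a rotation, used in Appendices A and D, also appears in Rioul's (2017) proof of the entropy power inequality.

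## 3. Scenario description

Take the bitrates 2.2, 3.9, 5.3 and 8.0 Mbps used by Wang et al. (2020), and a video of two segments, each one slot long. Clients A and B sit behind a caching router whose upstream link offers 2.2, 8 and 8 Mbps in slots 1, 2 and 3. Client A plays at the ends of slots 1 and 2. Client B joins in slot 2 and plays at the ends of slots 2 and 3.

The first stage grants each present client the whole link rate, so A plans the bitrates $(2.2,8)$ and B plans $(8,8)$. At the end of slot 2, however, they play different segments, and only $10.2$ units have crossed the link. The product of these two bitrates is at most $5.3\times3.9$, rather than $64$. The other two bitrates cannot exceed the plan. Every scheme thus loses a factor of at least $1.32$ in the geometric mean of the four bitrates.

## 4. Problem formulation

### 4.1. Two-stage plans

Each flow carries a stored video along a tree rooted at its provider. The video has $T$ segments and $\rho$ layers. Layer $k$ of segment $t$ is the *chunk* $(t,k)$, of unit size. Link $l$ has capacity $c_l(\tau)$ in slot $\tau$.

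Client $i$ plays segment $t$ at the end of slot $\pi_i(t)$. The function $\pi_i$ is strictly increasing, and its gaps are pauses. Playback is *synchronous* if the clients of each flow have the same $\pi_i$.

A *plan* consists of rational rates $x_i(\tau)\in[0,\rho]$ and bitrates $v_i(t)\in\{1,\dots,\rho\}$ such that

$$\sum_f\ \max_{i\in c_f(l)}x_i(\tau)\le c_l(\tau)\qquad\text{for all }l,\tau, \tag{1}$$

$$V_t:=\sum_{s\le t}v_i(s)\ \le\ X_t:=\sum_{\tau\le\pi_i(t)}x_i(\tau)\qquad\text{for all }i,t. \tag{2}$$

Here $c_f(l)$ is the set of clients of flow $f$ that use $l$. Constraint (1) is the capacity constraint of **P1**, with rate zero for a client that is absent or cut off. Constraint (2) is the finite-video, stall-free counterpart of the long-run constraint of **P2**.

### 4.2. Delivery schemes

Chunks are independent uniformly random strings. A scheme may choose their length, so rational fractions of a chunk can be sent. Entropy $H$ is measured in chunks.

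Data travels only downstream. In slot $\tau$, link $l$ carries at most $c_l(\tau)$ units, which may be any function of what its upstream node knows. A router *with caches* knows everything it has received so far. A router *without caches* knows only what it receives in the current slot. Clients store everything.

Base layers are preloaded at the clients. This only strengthens the lower bounds, and our algorithms with caches do not use it. The delivered quality $q_i(t)$ is the largest $k$ such that $(t,1),\dots,(t,k)$ are determined by what client $i$ holds at time $\pi_i(t)$. The *loss* of the client is

$$L_i=\prod_{t=1}^T\left(\frac{v_i(t)}{q_i(t)}\right)^{1/T}.$$

Thus $\ln L_i$ is its logarithmic utility gap per segment. The *delivery gap* is $\sup\inf\max_iL_i$. The supremum ranges over networks, video lengths, playback times and plans. The infimum ranges over schemes, which may depend on all of these.

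We drop the index $i$ when discussing one client. All $o(1)$ terms refer to $\rho\to\infty$, and in upper bounds they are uniform over instances.

## 5. Delivery algorithm design

### 5.1. Algorithm for arbitrary playback times

Fix an order of the chunks that begins with $(1,1),\dots,(T,1)$. Every client requests the video in this order at its rate $x_i$. The clients behind a link then hold prefixes of one sequence, and the longest prefix grows by at most $\max_ix_i(\tau)$ in slot $\tau$. With caches the link carries only this growth, so (1) ensures feasibility. By (2), a client holds the first $V_t\ge t$ chunks when it plays segment $t$.

For later use, Propositions 1 and 2 allow real $v_t\in(0,\rho]$. In both, $q_t$ is the quality given by the base layer and the first $\lfloor V_t\rfloor$ chunks.

**Proposition 1.** *The layer-by-layer order has $L\le\min\{2T,\,2+\Lambda\}$ for every $\rho$.*

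**Proof.** We have $q_t\ge\max\{1,\lfloor V_t/T\rfloor\}\ge v_t/(2T)$. Also,

$$L\le\frac1T\sum_t\frac{v_t}{q_t}\le\int_0^\rho\frac{dy}{\max\{1,\lfloor y\rfloor\}}\le2+\Lambda.\qquad\square$$

A better order favors early segments at first and moves toward later ones as the downloaded volume grows. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define the Gaussian copula density

$$a(p,u)=\sqrt2\,\frac{\varphi(\sqrt2w-\xi)}{\varphi(w)},\qquad \xi=\Phi^{-1}(p),\quad w=\Phi^{-1}(u).$$

Gaussian convolution gives $\int_0^1a(p,u)\,dp=1$. Fix $\delta\in(0,0.1)$ and put $\ell(y)=\delta+(1-3\delta)\ln\max\{1,y\}/\Lambda$. For $1\le y\le\rho$, let

$$h_t(y)=\frac{T}{1+\delta}\int_1^y\int_{(t-1)/T}^{t/T}\big(a(p,\ell(y'))+\delta\big)\,dp\,dy'.$$

After the base chunks, the *Gaussian order* sorts the chunks $(t,k+1)$ by the value of $y$ at which $h_t(y)=k$. Chunks with no such value come last. Since $\sum_th_t(y)=T(y-1)$, the first $\lfloor Ty\rfloor$ chunks give segment $t$ a quality of at least

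$$\min\{\rho,\,1+\lfloor h_t(y)\rfloor\}. \tag{3}$$

**Proposition 2.** *Let $\gamma=\frac{1+\delta}{(1-\delta)(1-3\delta)}$. If $\rho$ is large enough in terms of $\delta$, and $T>\Lambda/4$, the Gaussian order has $L\le\gamma\Lambda/2$.*

**Proof.** See Appendix A. □

### 5.2. Algorithm for synchronous playback

Let *epoch* $\sigma$ consist of the slots in $(\pi(\sigma-1),\pi(\sigma)]$, where $\pi(0)=0$. For large $\rho$, set

$$K=\lceil(\ln\Lambda)^{1/3}\rceil,\qquad r=\left\lceil \frac{T}{K^2\Lambda}\right\rceil,\qquad \kappa_j=\begin{cases}3/r,&1\le j\le2Kr,\\1/j,&j>2Kr.\end{cases}$$

Then $\sum_{j\le T}\kappa_j\le\Gamma:=\lceil6K+\ln(K\Lambda)\rceil=(1+o(1))\ln\Lambda$.

A client spends its first $T$ units on the base layer, in segment order. After that, in epoch $\sigma$, it spends the fraction $\kappa_{t-\sigma+1}/\Gamma$ of its rate on the lowest missing data of each segment $t\ge\sigma$.

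To check feasibility with caches, fix a flow, a link and a slot. Let $x$ be the largest client rate, and let $D$ be the amount of base data that has not yet crossed the link. The base traffic is at most $\min\{x,D\}$. Every client lacks at least $D$ units of base data, so it spends at most $(x-D)^+$ on other layers. The longest requested prefix of the other layers of segment $t$ thus grows by at most $(x-D)^+\kappa_{t-\sigma+1}/\Gamma$. The total traffic is at most $x$.

**Proposition 3.** *Let $0=X_0\le X_1\le\dots\le X_T$, and let real $v_t\in(0,\rho]$ satisfy $V_t\le X_t$. Put $s_\sigma=(X_\sigma-T)^+-(X_{\sigma-1}-T)^+$ and*

$$q_t=\min\Big\{\rho,\ 1+\Big\lfloor\frac1\Gamma\sum_{\sigma\le t}s_\sigma\kappa_{t-\sigma+1}\Big\rfloor\Big\}.$$

*Then $L\le(\frac1e+o(1))\ln\Lambda$.*

**Proof.** See Appendix B. □

### 5.3. Algorithms without caches

Encode each chunk with a maximum distance separable code, so that any one unit of distinct coded symbols recovers it. In each slot the provider prepares a list of small packets of fresh symbols, and client $i$ receives the first $x_i(\tau)$ units of the list. This respects (1) without router storage. Let $\Lambda'=\lceil\Lambda+1\rceil$.

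- **Arbitrary playback times.** Each packet devotes the fraction $1/(j\Lambda')$ to the $j$-th chunk of the order, for $T<j\le T\rho$. A client with $X$ units then holds the first $\lfloor X/\Lambda'\rfloor$ chunks.
- **Synchronous playback.** Each packet of epoch $\sigma$ devotes the fraction $\kappa_{t-\sigma+1}/(\Gamma k\Lambda')$ to chunk $(t,k+1)$, for $t\ge\sigma$ and $1\le k<\rho$.

In both cases the fractions sum to at most one. Each client gets at least the quality that the algorithm with caches would give it at rates $x_i/\Lambda'$.

## 6. Main theoretical results

### 6.1. Achievability analysis

**Theorem 1.** *In each setting of Table 1, the algorithms of Section 5 give every client, under every plan, a loss of at most $1+o(1)$ times the table entry. They use no future rates or playback times. With caches, they need neither coding nor a preloaded base layer.*

**Proof.** For arbitrary playback times, use Proposition 1 if $T\le\Lambda/4$. Otherwise use Proposition 2, with $\delta$ tending to zero sufficiently slowly. For synchronous playback, use Proposition 3. Without caches, apply the same propositions to $v_t/\Lambda'$ and $X_t/\Lambda'$, which multiplies the bound by $\Lambda'$. □

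### 6.2. Lower bound analysis

Call an instance a *star* if it has one flow, one shared link leading to a router, and one access link per client, with all capacities at most $\rho$. In a star we always grant a client the smaller of its two capacities. These rates are coordinatewise largest under (1), so they maximize the objective of **P1** in every slot.

**Theorem 2.** *In each setting of Table 1 there are stars and plans on which every scheme gives some client a loss of at least $1-o(1)$ times the table entry. In the two settings with caches, all rates lie in $[1,\rho]$, and the bound also holds for the geometric mean of the clients' losses.*

**Proof.** See Appendices D and E, which use Appendix C. □

Theorems 1 and 2 together establish Table 1. The next theorem shows that the logarithmic loss does not depend on pauses or on our finite-video form of **P2**. Its plans have $x_i/v_i=1$ in every slot of a session, so averages over slots and over segments coincide.

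**Theorem 3.** *There are stars with caches in which the clients differ only in their joining times, never pause, and plan in each slot the bitrate equal to their rate, yet under every scheme the geometric mean of their losses is at least $(\frac1e-o(1))\Lambda$.*

**Proof.** See Appendix D. □

### 6.3. Scope of the results

The bounds are worst-case and asymptotic. For short bitrate ladders, Section 3 and Proposition 1 are the relevant statements.

The synchronous instance with caches has no pauses, while the instance giving $\frac12\Lambda$ uses them. The instances without caches use long pauses and outages, and are very large because they rely on Ramsey's theorem. They bound the loss of the worst client only.

## 7. Conclusion

The two-stage optimum cannot in general be delivered, even with coding, unlimited caches and knowledge of the future. We determined the worst-case loss, with its leading constant, in four settings. In both playback regimes, caches reduce it by a factor asymptotic to $\ln\rho$.

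Two questions remain open. One is the gap for caches of finite size. The other is the constant with caches for unsynchronized clients that never pause, which Theorems 1 and 3 place between $1/e$ and $1/2$.

## Appendix A. Proof of Proposition 2

**Lemma 1.** *Let $U:[0,1]\to[\delta,1-\delta]$ be Lipschitz, with $U'$ bounded below by a positive constant almost everywhere. Then*

$$\int_0^1\ln\frac{U'(p)}{a(p,U(p))}\,dp\le-\ln2.$$

**Proof.** Let $\xi$ be standard normal, $p=\Phi(\xi)$, and $w(\xi)=\Phi^{-1}(U(p))$. The function $w$ is bounded and Lipschitz, and $U'=w'\varphi(w)/\varphi(\xi)$. Expanding the densities gives

$$\ln\frac{U'}{a}=\ln(\sqrt2w')+\xi^2-\sqrt2\,\xi w-\ln2,$$

where all terms are integrable. Gaussian integration by parts gives $\mathbb E[\xi w]=\mathbb E[w']$. The integral therefore equals $\mathbb E[\ln(\sqrt2w')+1-\sqrt2w']-\ln2$, and $\ln s+1-s\le0$ for all $s>0$. □

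Now we prove the proposition. The function $a$ extends continuously to $[0,1]\times[\delta,1-\delta]$, with value zero at $p=0,1$. Let $A$ be its maximum there. Choose $\eta\in(0,\delta/2)$ so that $a$ changes by at most $\delta$ when each argument changes by at most $3\eta$. Take $\rho$ so large that

$$4/\Lambda\le\eta,\qquad \ln(1/\delta)\le\eta\Lambda,\qquad \eta\delta\Lambda\ge A.$$

Let $Y(p)=\int_0^pv_{\lceil sT\rceil}\,ds\le\rho$, and define

$$U(p)=\ell(Y(p))+\eta p+\eta\min\{1,\delta Y(p)\}.$$

This function satisfies the hypotheses of Lemma 1. We claim that, for almost every $p\in((t-1)/T,t/T)$,

$$\frac{v_t}{q_t}\le\gamma\Lambda\,\frac{U'(p)}{a(p,U(p))}. \tag{A.1}$$

**Case I:** $q_t=\rho$. The left side is at most $1$, and the right side is at least $\Lambda\eta/A\ge1$.

**Case II:** $Y(p)<1/\delta$. The left side is at most $v_t$. Since $U'\ge\eta\delta v_t$, the right side is at least $v_t$.

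**Case III:** neither holds. Write $Y=Y(p)\le V_t/T$. By (3), $q_t\ge h_t(Y)$. For $y\in[\delta Y,Y]\subseteq[1,\rho]$ we have $|\ell(y)-U(p)|\le3\eta$, and the segment has width $1/T\le\eta$. On this range the integrand defining $h_t$ is thus at least $a(p,U(p))$. Hence

$$q_t\ge\frac{1-\delta}{1+\delta}\,Y\,a(p,U(p)).$$

Together with $U'\ge(1-3\delta)v_t/(\Lambda Y)$, this gives (A.1).

Take logarithms in (A.1), integrate over $p$, and apply Lemma 1. □

## Appendix B. Proof of Proposition 3

**Step 1: one block.** Suppose $s_1,\dots,s_n\ge0$ have partial sums $S_k\ge k$ for all $k\le n$. We show that

$$F(s):=\sum_{k=1}^n\ln\min\Big\{K,\sum_{j\le k}s_j\kappa_{k-j+1}\Big\}\ge(1-o(1))n-(r-1). \tag{B.1}$$

The function $F$ is concave and nondecreasing. Replacing $S_k$ by $\min\{S_k,n\}$, we may assume $S_n=n$. It then suffices to check the vertices of the polytope given by $S_1\le\dots\le S_n=n$ and $S_k\ge k$.

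At a vertex, every maximal run of equal partial sums ends at an index with $S_k=k$, since otherwise the run could be moved both up and down. A vertex therefore partitions $\{1,\dots,n\}$ into consecutive pieces. A piece of length $m$ has mass $m$ at its first position and zero elsewhere. Call it *long* if $m>Kr$, and *short* otherwise.

At position $k$ of a long piece, its own mass contributes $m\kappa_k\ge(k/m+1/K)^{-1}$. This lower bound is less than $K$. Since $1/m\le1/K$, the piece adds to $F$ at least

$$-m\int_0^1\ln(z+2/K)\,dz=(1-o(1))m.$$

At position $d$ of a maximal run of short pieces, the latest $2Kr$ positions carry mass at least $\min\{d,r\}$. For $K\ge3$, the corresponding term of $F$ is thus at least

$$\ln\frac{3\min\{d,r\}}{r}\ge1-\ln^+\frac rd.$$

The run adds at least its length minus $\ln(r^r/r!)$, and $\ln(r^r/r!)\le r-1$. There are at most $1+n/(Kr)$ such runs. This proves (B.1).

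**Step 2: smoothing the plan.** Let $\tilde v_t$ be the increments of $(V_t-T)^+$. Then $0\le\tilde v_t\le v_t$ and $\sum_t(v_t-\tilde v_t)\le T$. Since $v_t\le(K+\tilde v_t)(1+(v_t-\tilde v_t)/K)$,

$$\sum_t\ln v_t\le\sum_t g(\tilde v_t)+T/K,\qquad g(v):=\ln(K+\min\{v,\rho\}).$$

Let $0\le m_1\le\dots\le m_T$ be the slopes of the greatest convex minorant of $t\mapsto(X_t-T)^+$ on $\{0,\dots,T\}$. The minorant touches this function at $0$, at $T$, and wherever its slope changes. By concavity, with $g'$ the right derivative,

$$\sum_t\big(g(\tilde v_t)-g(m_t)\big)\le\sum_tg'(m_t)(\tilde v_t-m_t)\le0.$$

The last inequality follows by summation by parts. The coefficients $g'(m_t)$ are nonnegative and nonincreasing, and they drop only at touching points, where $\sum_{j\le t}(\tilde v_j-m_j)\le0$.

With $\mu_t=\min\{m_t,\rho\}$, it remains to bound $\sum_t\ln((K+\mu_t)/q_t)$.

**Step 3: grouping.** If $\mu_t\le K^2$, then $(K+\mu_t)/q_t\le K+K^2\le\Gamma/e$ for large $\rho$.

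Group the other segments into at most $K\Lambda+1$ consecutive blocks according to $\lfloor K\ln\mu_t\rfloor$. Consider a block of length $n$ with least value $\mu$. It starts just after a touching point, so $s/\mu$ satisfies the hypothesis of Step 1 on the block. Since $\mu K/\Gamma\le\rho$, each $q_t$ is at least $\mu/\Gamma$ times the corresponding minimum in (B.1). Also $K+\mu_t\le(1+1/K)e^{1/K}\mu$. The block therefore contributes at most

$$n(\ln\Gamma-1+o(1))+r-1.$$

Finally, $(K\Lambda+1)(r-1)\le2T/K$. Hence $\ln L\le\ln\Gamma-1+o(1)$. □

## Appendix C. An entropy bound without caches

We use two classical results.

- *Han's inequality* (Han, 1978). For discrete random variables $P_1,\dots,P_m$ and $M$, the average of $H(P_S\mid M)/n$ over all $n$-element index sets $S$ is nonincreasing in $n$.
- *Ramsey's theorem* (Ramsey, 1930). Color the subsets of size at most $m$ of a sufficiently large set with a given finite number of colors. Then there is an $m$-element set within which the color depends only on the size.

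**Lemma 2.** *Let $P_1,\dots,P_R$ and $Z_1,\dots,Z_\rho$ be functions of the video, with $H(P_j)\le1$. If $R$ is large enough in terms of $\rho$ and $T$, there is a set of $\rho$ indices with the following property. Let $Q(n)$ be the sum over segments of the qualities determined by $Z_1,\dots,Z_n$ and the first $n$ packets $P_j$ of the set. Then*

$$\int_1^{\rho}\frac{Q(\lfloor y\rfloor)-T}{y^2}\,dy\le1+\sum_{n\le\rho}\frac{H(Z_n)}n.$$

**Proof.** Regard the base layers as constants. Color each set $S$ by the vector of qualities determined by $(P_S,Z_1,\dots,Z_{|S|})$, and work inside a $\rho$-element set given by Ramsey's theorem.

Let $M_n$ consist of $Z_1,\dots,Z_n$ and the chunks counted by the color of size $n$. Let $M_0$ be constant. Then $M_{n-1}$ is a function of $M_n$, and $H(M_n)\ge Q(n)-T$. For $|S|=n$, the variable $M_n$ is a function of $(P_S,M_{n-1},Z_n)$. Hence

$$H(P_S\mid M_{n-1})-H(P_S\mid M_n)=I(P_S;M_n\mid M_{n-1})\ge H(M_n)-H(M_{n-1})-H(Z_n).$$

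Let $e_n\ge0$ be the average of $H(P_S\mid M_n)/n$ over $|S|=n$, and let $e_0=1$. Averaging the last display and applying Han's inequality gives

$$e_{n-1}-e_n\ge\frac{H(M_n)-H(M_{n-1})-H(Z_n)}n.$$

Adding these inequalities and summing by parts yields

$$\sum_{n\le\rho}\frac{H(M_n)}{n(n+1)}\le1+\sum_{n\le\rho}\frac{H(Z_n)}n.$$

The lemma follows because $\int_n^{n+1}y^{-2}dy=1/(n(n+1))$. □

## Appendix D. Proof of Theorem 2 for arbitrary playback times, and of Theorem 3

Here and in Appendix E we bound $\mathbb E\ln L$ from below for a random client drawn from a finite family. This bounds the worst loss.

With caches it also bounds the geometric mean. Replicate the clients in proportions within total variation distance $\Lambda^{-2}$ of their distribution, and apply the bound to the best-served copy of each. The error is $o(1)$ because $|\ln L|\le\Lambda$.

Fix a $C^1$ function $u:[0,1]^2\to[0,1]$ with positive partial derivatives $u_p$ and $u_z$. Put

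$$J(u)=\iint\ln(u_pu_z)\,dp\,dz,\qquad T=\lceil\Lambda^2\rceil,\qquad\lambda=\ln(\rho/T^2)=(1-o(1))\Lambda,$$

$$y(t,z)=T^2e^{\lambda u(t/T,z)}\in[T^2,\rho],\qquad \hat v(t,z)=\frac\lambda T\,y(t,z)\,u_p(t/T,z).$$

Since $\lambda/T\to0$ and $\hat v\to\infty$ uniformly, the bitrates

$$v_z(t)=\lfloor y(t,z)\rfloor-\lfloor y(t-1,z)\rfloor \tag{D.1}$$

equal $(1+o(1))\hat v(t,z)$ uniformly. They lie in $\{1,\dots,\rho\}$ for large $\rho$.

**Lemma 3.** *Let $q_t:[T^2,\rho]\to[1,\rho]$ be measurable, and put $I=\int_{T^2}^\rho y^{-2}\sum_tq_t(y)\,dy$. For independent uniform $t\in\{1,\dots,T\}$ and $z\in(0,1]$,*

$$\mathbb E\ln\frac{\hat v(t,z)}{q_t(y(t,z))}\ge J(u)+2\ln\lambda-\ln I-o(1).$$

**Proof.** The ratio equals $(\lambda/T)u_pu_z$ divided by $q_tu_z/y$. The substitution $dy=\lambda yu_z\,dz$ gives $\mathbb E[q_tu_z/y]\le I/(T\lambda)$. Apply Jensen's inequality, and note that $\mathbb E\ln(u_pu_z)\to J(u)$. □

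**Choice of $u$ for Theorem 2.** Let

$$\xi=\Phi^{-1}(\delta+(1-2\delta)p),\qquad\zeta=\Phi^{-1}(\delta+(1-2\delta)z),\qquad u=\Phi\Big(\frac{\xi+\zeta}{\sqrt2}\Big).$$

Then $u_pu_z=\frac12(1-2\delta)^2e^{-\xi\zeta}$. By symmetry, $J(u)=\ln\big(\frac12(1-2\delta)^2\big)$. In each case below we let $\rho\to\infty$ and then $\delta\to0$.

**Case I: with caches.** Let $S=\lceil T/\min u_p\rceil\ge T$. The shared link has cumulative capacity $C(\tau)=\lfloor T^2e^{\lambda\tau/S}\rfloor$ for $1\le\tau\le S$, with $C(0)=0$. For large $\rho$, its capacity in each slot lies in $[1,\rho]$. Access links have capacity $\rho$.

Client $z$ plans (D.1) and has the strictly increasing playback times $\pi_z(t)=\lceil Su(t/T,z)\rceil$. Only finitely many distinct clients arise. For some $\varepsilon=o(1)$,

$$\lfloor y(t,z)\rfloor\le C(\pi_z(t))\le(1+\varepsilon)\,y(t,z). \tag{D.2}$$

The left inequality gives (2).

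Given a scheme, let $q_t(y)$ be the quality determined by the shared link's traffic in the slots with $C(\tau)\le(1+\varepsilon)y$. By the right inequality, client $z$ receives at most $q_t(y(t,z))$. Independence of the chunks gives $\sum_tq_t(y)\le T+(1+\varepsilon)y$, so $I\le(1+o(1))\lambda$. Lemma 3 now gives

$$\mathbb E\ln L\ge J(u)+\ln\Lambda-o(1), \tag{D.3}$$

which is the bound $\frac12\Lambda$.

**Case II: without caches.** The shared link has capacity one for $R$ slots, with $R$ as in Lemma 2. For each set of $\rho$ slots and each $z$, include a client whose access capacity is one in those slots and zero elsewhere. It plans (D.1) and plays segment $t$ at the end of its $\lfloor y(t,z)\rfloor$-th active slot, so (2) holds.

Given a scheme, let $P_j$ be the shared link's traffic in slot $j$. Without caches, a client's data is a function of the $P_j$ of its active slots. Apply Lemma 2 with constant $Z_n$, and consider the clients active on the resulting set. Let $q_t(y)$ be the quality determined by the first $\lfloor y\rfloor$ packets of that set. Then $I\le1+1/T$, and Lemma 3 gives

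$$\mathbb E\ln L\ge J(u)+2\ln\Lambda-o(1),$$

which is the bound $\frac12\Lambda^2$. □

**Proof of Theorem 3.** Let $G(0)=0$ and $G'(s)=4(1-\delta)\min\{s,1-s\}+\delta$, so that $G(1)=1$. Take $u=G((p+z)/2)$. For uniform $p$ and $z$, the variable $(p+z)/2$ has density $4\min\{s,1-s\}$, whose logarithm has mean $\ln2-\frac12$. Since $u_pu_z=(G')^2/4$, we get $J(u)\ge2\ln(1-\delta)-1$.

Use $C(\tau)=\lfloor T^2e^{\lambda G(\tau/(2T))}\rfloor$ for $1\le\tau\le2T$. Client $z$ is present, with access capacity $\rho$, exactly in the slots $\pi_z(t)=t+\lceil zT\rceil$. For segment $t$ it plans the shared link's capacity in slot $\pi_z(t)$, which is $(1+o(1))\hat v(t,z)$. Then (2) holds with equality, and (D.2) holds as well. The argument of Case I gives (D.3), which is now the bound $\Lambda/e$. □

## Appendix E. Proof of Theorem 2 for synchronous playback

Set

$$T=\lfloor\Lambda/\ln^2\Lambda\rfloor,\qquad N=\lfloor T/\ln^2\Lambda\rfloor,\qquad B=\lceil\Lambda\rceil^4,\qquad\nu=\sum_{n\le N}\frac1n.$$

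Then $B^T=\rho^{o(1)}$, $\nu=(1+o(1))\ln\Lambda$, and $N\ln\Lambda=o(T)$.

A client has a period $n\le N$, a phase modulo $n$, and integer burst sizes $b_1,\dots,b_T\in[B,\rho]$. It has a *burst* in epoch 1 and in every epoch congruent to its phase. A burst in epoch $\sigma$ grants it $b_\sigma$ units.

The *window* of that burst runs from segment $\sigma$ until just before the next burst, or to the end of the video. It has at most $n$ segments. The client plans the bitrate $\lfloor b_\sigma/n\rfloor=(1-o(1))b_\sigma/n$ on each of them, so (2) holds.

Draw the period $n$ with probability $1/(n\nu)$ and the phase uniformly. The burst sizes, specified below, are independent of both.

**Lemma 4.** *Suppose there are numbers $q_t^\sigma\ge1$, depending on the burst sizes but not on the period or phase, that bound the delivered quality of segment $t$ in every window starting at $\sigma$. Suppose also that $\mathbb E[\sum_tq_t^\sigma/b_\sigma]\le\theta$ for all $\sigma$, where $1/(2\Lambda)\le\theta\le2$. Then*

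$$\mathbb E\ln L\ge\ln\frac{\nu}{e\theta}-o(1).$$

**Proof.** Fix $2\le\sigma\le T-N+1$. A client of period $n$ has a window starting at $\sigma$ with probability $1/n$, and that window has length $n$. Let $G_n$ be the geometric mean of $q^\sigma_\sigma,\dots,q^\sigma_{\sigma+n-1}$.

Carleman's inequality states that $\sum_n(a_1\cdots a_n)^{1/n}\le e\sum_na_n$ for nonnegative $a_n$ (Hardy et al., 1952). By Jensen's and Carleman's inequalities, the windows starting at $\sigma$ contribute to $T\,\mathbb E\ln L$ at least

$$\sum_{n\le N}\frac1{n\nu}\,\mathbb E\ln\frac{b_\sigma}{nG_n}-o(1)\ \ge\ -\ln\mathbb E\,\frac{\sum_{n\le N}G_n}{\nu b_\sigma}-o(1)\ \ge\ \ln\frac\nu{e\theta}-o(1).$$

There are $T-N$ such values of $\sigma$.

The remaining windows cover at most $2N$ segments of each client. Conditionally on the period and phase, Jensen's inequality shows that each of these segments contributes at least $-\ln(2N\theta)$. Both this quantity and $\ln(\nu/(e\theta))$ are $O(\ln\Lambda)$ in absolute value. The lemma follows from $N\ln\Lambda=o(T)$. □

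**Case I: with caches.** Each epoch is one slot. The shared link has capacity $b_\sigma=B^\sigma$ in slot $\sigma$. There is one client for each period and phase, with access capacity $\rho$ in its bursts and one otherwise.

Let $q^\sigma_t$ be the quality determined by the following data:

- the shared link's traffic up to slot $\sigma$;
- everything that the clients with a burst at $\sigma$ receive in the remaining slots of their windows.

There are at most $N^2$ clients, and each receives at most $N$ units in those remaining slots. Hence

$$\sum_tq_t^\sigma\le T+\sum_{j\le\sigma}B^j+N^3=(1+o(1))\,b_\sigma.$$

Lemma 4 with $\theta=1+o(1)$ gives the bound $\frac1e\ln\Lambda$.

**Case II: without caches.** Each epoch has $R$ slots of shared capacity one, with $R$ as in Lemma 2. Let $b_\sigma=\lfloor yB^\sigma\rfloor$, where $\ln y$ is uniform on $[0,\lambda']$ and $\lambda'=\ln(\rho/B^T)=(1-o(1))\Lambda$. Include a client for every period, phase, sequence of burst sizes, and choice of $b_\sigma$ slots in each of its burst epochs. Its access capacity is one in those slots and zero elsewhere.

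Given a scheme, we choose sets $S_1,\dots,S_T$ of $\rho$ slots in turn. To choose $S_\sigma$, apply Lemma 2 to the shared link's traffic in epoch $\sigma$. If $B$ divides $k$, let $Z_k$ consist of the $(k/B)$-th packets of $S_1,\dots,S_{\sigma-1}$. Otherwise let $Z_k$ be constant. Then

$$\sum_k\frac{H(Z_k)}k\le \frac{T(1+\Lambda)}B=o(1).$$

Write $Q_\sigma$ for the resulting function $Q$.

Consider the clients that use the first $b_\sigma$ slots of $S_\sigma$ in each burst. Every earlier burst has size at most $\lfloor b_\sigma/B\rfloor$. Throughout the window starting at $\sigma$, such a client's data is therefore determined by $Z_1,\dots,Z_{b_\sigma}$ and the first $b_\sigma$ packets of $S_\sigma$. Let $q_t^\sigma$ be the qualities determined by these variables. Lemma 2 gives

$$\mathbb E\,\frac{\sum_tq_t^\sigma}{b_\sigma}\le\frac{1+o(1)}{\lambda'}\int_B^\rho\frac{Q_\sigma(\lfloor s\rfloor)}{s^2}\,ds\le\frac{1+o(1)}\Lambda.$$

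Lemma 4 gives the bound $\frac1e\Lambda\ln\Lambda$. □
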